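# The Local Rademacher Complexity of Deep Networks: Keep Rates, Singular Values and an Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Rademacher complexity of a kernel class is given by a spectral formula, in which the localization radius pays for the leading eigenvalues and only the tail is charged for its size. We prove a bound of this form for deep ReLU networks. Each network is assigned an effective dimension $\mathcal E(\delta)$, a sum over layers computed from its keep rates and singular value decompositions. When the layers have operator norm at most one, the networks with $\mathcal E(\delta)\le D$, of all widths and depths together, have local complexity $\tilde O(\sqrt{\delta D/n})$. The bound extends to random dropout masks and to convolutional layers, and yields a regularization function with an oracle inequality. We then determine what the LocalDrop penalty can achieve. If $\sum_l(1+\|\theta^{l-1}\|_2\|W^l\|_*)^{5/3}\le D$, the minimax squared error is $(D/n)^{2/3}$ up to logarithms. The power $5/3$ in the underlying entropy bound is optimal. If the top singular values are left unpenalized, as in the original method, no rate polynomially faster than $n^{-1/2}$ is possible.

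## 1 Introduction

Deep networks often have more weights than there are training examples, and regularization is used to keep them from overfitting. Two kinds of analysis guide the design of regularizers. Parameter counting gives fast rates, but the bounds grow with the width. Norm-based bounds can be free of the width, but typically give the rate $n^{-1/2}$ or worse. Many also contain a product of norms that is exponential in the depth even when every layer is a contraction.

For kernel methods, one formula reconciles the two analyses. The local Rademacher complexity at squared radius $\delta$ has order
$$\Big(\frac1n\sum_j\min\{\delta,\lambda_j\}\Big)^{1/2}=\min_{h\ge0}\Big(\frac{\delta h+\sum_{j>h}\lambda_j}{n}\Big)^{1/2},\tag{1}$$
where the $\lambda_j$ are the eigenvalues of the kernel [2], [3]. The first $h$ directions are counted, and the remaining ones are weighed.

Lu et al. [1] sought this structure in deep networks. They split each weight matrix $W^l$ at its $h$-th singular value, included the dropout keep rates $\theta^l$, and arrived at the LocalDrop penalty
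$$\sum_{l=1}^L\|\theta^{l-1}\|_2\sum_{j>h}\sigma_j(W^l).\tag{2}$$
However, their bound contains a term of order $\sqrt\delta$ that does not decrease with $n$. Its other terms are products over layers, and the passage from these products to the sum (2) is heuristic. This leaves open whether deep networks obey a formula like (1), and whether an additive penalty like (2) gains anything from localization.

This paper answers both questions. Theorem 1 bounds the local complexity by an effective dimension that is additive over layers. The only product involved is that of the operator norms, which sets the scale of the output. Theorem 2 turns the effective dimension into a regularization function, and Theorem 3 treats convolutional networks. Theorem 4 shows that the resulting rate for a corrected form of (2) is minimax optimal in both the sample size and the penalty, up to logarithms. Theorem 5 shows that the correction is needed.

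## 2 Related Works

### 2.1 Regularizations for Neural Networks

Dropout [5] removes single units, and DropBlock [6] removes regions of a feature map. Zhai and Wang [7] learn keep rates by minimizing a global Rademacher bound. Arora et al. [8] bound the capacity induced by dropout in two-layer networks. Penalties on a spectral tail were derived from local complexities by Cortes et al. [9] for kernels and by Xu et al. [10] for linear multi-label models. LocalDrop [1] combines such a penalty with learned keep rates.

### 2.2 Theoretical Analyses for Neural Networks

Golowich et al. [11] give width-free bounds in terms of the product of Frobenius norms. Bartlett et al. [12] work at the scale of the operator norms and obtain metric entropy of order $\varepsilon^{-2}$ in terms of $(2,1)$-norms. Parameter counting is used in [13], [14]. Suzuki et al. [15] apply local complexities to nearly low-rank networks, and Ledent et al. [16] treat Schatten constraints. These two works either retain polynomial width factors or assume decay of the hidden covariance spectra. For sparsity penalties, Lederer [17] obtains the rate $n^{-1/2}$. The lower bound of that order in [18] concerns high-dimensional Gaussian inputs, whereas our inputs have bounded Euclidean norm.

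The closest work is that of Shamir [4]. For layers with operator norm at most one and Frobenius norms $F_l$, he proves the width-free entropy bound $\tilde O(\varepsilon^{-4}\sum_lF_l^2F_{l+1}^2)$ for general Lipschitz activations. Two of our ingredients come from his proof. One is the sampling of units according to their outgoing weights. The other is a control variate that charges the sampling variance to the norm lost in a layer.

Bounding entropy by random descriptions is due to Daniely and Granot [19], who also use several precisions at once for two-layer networks [20]. Our telescoping estimator is an instance of multilevel Monte Carlo [21]. What we add is a recursion that carries all precisions through all layers while describing a low-rank part separately. It produces a bound that adapts to the localization radius.

## 3 Complexity Regularization

Let $\mathcal S=\{(x_i,y_i)\}_{i\le n}$ be a sample with $x_i\in\mathbb R^d$ and $\|x_i\|_2\le1$, and let $P_n$ denote the sample average. A fully-connected network (FCN) has widths $k^0=d,k^1,\dots,k^L=k$, weights $W^l\in\mathbb R^{k^l\times k^{l-1}}$, biases $b^l$, and keep rates $\theta^{l-1}\in[0,1]^{k^{l-1}}$. With $\phi(t)=\max\{t,0\}$ and $M^l=W^l\operatorname{diag}(\theta^{l-1})$, it computes
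$$z^1=M^1x+b^1,\qquad z^l=M^l\phi(z^{l-1})+b^l,\qquad f(x)=z^L.$$
This is the usual predictor in which each mask is replaced by its mean. Random masks are treated in Corollary 1.

A network is *normalized* if $\|M^l\|_{\rm op}\le1$ for all $l$ and $\|f(0)\|_2\le1$. By homogeneity of $\phi$, every network computes a multiple of a normalized one, with factor $\max\{\prod_l\|M^l\|_{\rm op},\|f(0)\|_2\}$.

We write $\|W\|_*=\sum_j\sigma_j(W)$, and $W_{>h}$ for $W$ with its $h$ leading singular components removed. The letters $c,C$ without indices denote positive absolute constants. The symbols $\lesssim$ and $\gtrsim$ hide a factor $C\log^C(2+ndD/\delta)$. Covering numbers $\mathcal N(\mathcal F,\varepsilon)$ refer to the norm $(P_n\|f\|_2^2)^{1/2}$.

### 3.1 Local Rademacher Complexity of FCNs

Fix a loss $\ell$ that is $1$-Lipschitz in the output for the Euclidean norm. Cross-entropy qualifies after division by $\sqrt2$.

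**Definition 1.** With independent uniform signs $\epsilon_i$, the local Rademacher complexity of $\mathcal F$ is
$$R_{\mathcal S}(\mathcal F,\delta)=\sup_g\ \mathbb E\sup_{f\in\mathcal F:\ P_n\|f-g\|_2^2\le\delta}\ \frac1n\sum_{i=1}^n\epsilon_i\,\ell(f(x_i),y_i),$$
where the centre $g$ ranges over all functions.

**Definition 2.** Put
$$c_i^l=\theta_i^l\|W^{l+1}e_i\|_2\quad(0\le l<L),\qquad c_i^L=1,\qquad t_j^l(h)=\theta_j^{l-1}\|W^l_{>h}e_j\|_2.$$
For $0<\delta\le1$, the *effective width* of layer $l$ is
$$m^l(\delta)=1+\sum_i\min\{1,(c_i^l)^2/\delta\}.$$
The *effective dimension* of the network is
$$\mathcal E(\delta)=\sum_{l=1}^L\min_{h\ge0}\bigg[(h+1)\big(m^{l-1}(\delta)+m^l(\delta)\big)+\sum_{i,j}\min\Big\{1,\frac{(c_i^l\,t_j^l(h))^2}{\delta}\Big\}\bigg].\tag{3}$$

The first term counts the parameters of a rank-$h$ matrix between layers of the effective widths. In the second, the numbers $(c_i^lt_j^l)^2$ play the role of the eigenvalues in (1). Note that $\mathcal E(\delta)\ge L$, that $\mathcal E(\delta)$ is nonincreasing, and that $\delta\mathcal E(\delta)$ is nondecreasing.

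**Theorem 1.** *Let $0<\delta\le1$ and $D\ge1$. Let $\mathcal F(\delta,D)$ consist of the functions computed by normalized networks, of any depth and any hidden widths, with $\mathcal E(\delta)\le D$. For every sample,*
$$\log\mathcal N\big(\mathcal F(\delta,D),\sqrt\delta\big)\lesssim D,\qquad R_{\mathcal S}\big(\mathcal F(\delta,D),\delta\big)\lesssim\sqrt{\frac{\delta D}{n}}.$$

All proofs are in the Appendix.

We next consider the averaged predictor and the second-moment constraint used in [1]. Let $r^0,\dots,r^{L-1}$ be independent binary masks with means $\theta^l$. Entries within one mask may be dependent. Write $f_r$ and $\mathcal E_r$ for the function and the effective dimension obtained by substituting $r$ for $\theta$.

**Corollary 1.** *Consider networks with one output, no biases and $\|W^l\|_{\rm op}\le1$. Let $\bar{\mathcal F}$ consist of the predictors $\mathbb E_rf_r$ with $P_n\mathbb E_rf_r^2\le\delta$ and $\mathbb E_r\mathcal E_r(\delta)\le D$. The architecture, the weights and the mask distributions may all vary. Then the loss class of $\bar{\mathcal F}$ has Rademacher complexity $\lesssim\sqrt{\delta D/n}$. Moreover, with $\theta^L=W^{L+1}=1$, every $h$ satisfies*
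$$\delta\,\mathbb E_r\mathcal E_r(\delta)\le2\delta(h+1)\sum_{l=0}^L(1+\|\theta^l\|_1)+\sum_{l=1}^L\|\theta^l\|_\infty\|\theta^{l-1}\|_\infty\|W^{l+1}\|_F^2\sum_{j>h}\sigma_j(W^l)^2.\tag{4}$$

This is the structure sought in [1]. The radius pays for the leading singular directions, the tails enter additively, and both contributions vanish as $n$ grows.

### 3.2 Complexity Regularization Functions

In this subsection $k=1$, and the sample is drawn independently from a distribution $P$ with $\|X\|_2\le1$ and $|Y|\le1$. Let $f^*(x)=\mathbb E[Y\mid X=x]$ and $\ell_f=(f-Y)^2-(f^*-Y)^2$. We write $\|\cdot\|_P$ for the $L_2(P)$ norm.

**Theorem 2.** *For a sufficiently large absolute constant $C$, define*
$$\mathrm{Reg}(W,\theta)=C\inf_{0<\delta\le1}\Big\{\delta+\log^C(2+nd)\,\frac{\mathcal E(\delta)}n\Big\}.$$
*For every $u>0$, with probability at least $1-e^{-u}$, all normalized networks satisfy*
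$$\|f-f^*\|_P^2\le2P_n\ell_f+\mathrm{Reg}(W,\theta)+Cu/n.\tag{5}$$
*If $\hat f$ minimizes $2P_n(f-Y)^2+\mathrm{Reg}$ to within $1/n$ over any fixed family of normalized networks, then*
$$\mathbb E\|\hat f-f^*\|_P^2\le\inf\big\{2\|f-f^*\|_P^2+\mathrm{Reg}(W,\theta)\big\}+(C+1)/n,$$
*where the infimum is over that family.*

Since (5) holds for all networks at once, it can be averaged over masks in the setting of Corollary 1. By Jensen's inequality, it then bounds $\|\mathbb E_rf_r-f^*\|_P^2$ in terms of the dropout training loss and $\mathbb E_r\mathcal E_r$.

To relate this regularizer to (2), define
$$\Omega_l=\|\theta^{l-1}\|_2\|W^l\|_*,\qquad\mathrm{Pen}(W,\theta)=\sum_{l=1}^L(1+\Omega_l)^{5/3}.$$
Thus $\Omega_l$ is the $l$-th term of (2) with $h=0$. If $\|W^l\|_{\rm op}\le1$, it exceeds the $l$-th term for general $h$ by at most $h\|\theta^{l-1}\|_2$. Let $\mathcal B(D)$ be the class computed by normalized networks with one output and $\mathrm{Pen}\le D$.

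**Corollary 2.** *We have $\mathcal E(\delta)\le11\,\mathrm{Pen}/\sqrt\delta$, and the same bound holds for $\mathbb E_r\mathcal E_r(\delta)$. Hence*
$$\log\mathcal N\big(\mathcal B(D),\sqrt\delta\big)\lesssim\frac D{\sqrt\delta},\qquad R_{\mathcal S}(\mathcal B(D),\delta)\lesssim\delta^{1/4}\sqrt{\frac Dn}.\tag{6}$$
*For $1\le D\le n$, least squares over $\mathcal B(D)$, solved to within $1/n$, satisfies*
$$\mathbb E\|\hat f-f^*\|_P^2\le2\inf_{f\in\mathcal B(D)}\|f-f^*\|_P^2+C\log^C(2+nd)\,(D/n)^{2/3}.$$

Additivity matters here. If each layer carries two orthogonal directions at unit gain, the product of the Frobenius norms is exponential in $L$, while $\mathrm{Pen}$ can be $O(L)$.

### 3.3 An Extension to Convolutional Layers

Now let each unit be a channel holding an $N\times N$ feature map. The layers are circular convolutions with kernels of size $(2\varrho+1)\times(2\varrho+1)$, where $2\varrho+1\le N$. Put $s_0=(2\varrho+1)^2$. Each channel has one bias and one keep rate. This includes the mean mask of DropBlock on the torus, which is constant within each channel.

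We read $M^l$ as a linear operator on feature maps and $d$ as the total input dimension. The tail $W^l_{>h}$ is taken after flattening the kernel to a $k^l\times s_0k^{l-1}$ matrix. In Definition 2, the norm of a column becomes the operator norm of the restriction to one input channel.

**Theorem 3.** *For normalized convolutional networks with $\mathcal E(\delta)\le D$, the bounds of Theorem 1 hold with $s_0^2D$ in place of $D$ on the right-hand sides.*

The image size therefore enters only through a logarithm. A fixed $1$-Lipschitz final pooling can be included in the loss.

## 4 Optimality

### 4.1 Lower Bounds

The *minimax risk* of a class is $\inf_{\hat f}\sup_P\mathbb E\|\hat f-f^*\|_P^2$, where $P$ ranges over the distributions of Section 3.2 whose regression function lies in the class. Let $n\ge4$ and $d\ge2\lceil\log_2n\rceil$.

**Theorem 4.** *Suppose $C\log^{5/2}n\le D\le n$. For every $\delta\in[(D/n)^2,1]$ there is a sample on which, for the loss $\ell(f,y)=f$,*
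$$R_{\mathcal S}(\mathcal B(D),\delta)\ge\frac c{\log^8n}\,\delta^{1/4}\sqrt{\frac Dn}.$$
*The minimax risk of $\mathcal B(D)$ is at least $c\,(D/n)^{2/3}/\log^{12}n$.*

Thus Corollary 2 is sharp in $n$, $D$ and $\delta$ up to logarithms. Below the stated range of $\delta$, the trivial bound $\sqrt\delta$ is smaller than (6).

**Theorem 5.**

*(a) Consider normalized two-layer networks whose weight matrices have nuclear norm at most one and whose penalty (2) is at most one for every $h\ge1$. Their minimax risk is at least $c\,n^{-1/2}/\log^7n$.*

*(b) The entropy bound in (6) is false if $5/3$ is replaced by any smaller power in the definition of $\mathrm{Pen}$.*

### 4.2 Comparisons with Different Regularizations

The following entropy bounds all come from (3), using $\min\{1,t^2\}\le t^\alpha$ for $0<\alpha\le2$. We take $k=1$, assume $F_l,B_l\ge1$, and set $F_{L+1}=B_L=1$.

| Constraint on a normalized network | Entropy at scale $\varepsilon$, up to logarithms |
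|---|---|
| fixed widths | $\sum_lk^{l-1}k^l$ |
| fixed widths, ranks at most $h$ | $(h+1)\sum_lk^l$ |
| $\lVert M^l\rVert_F\le F_l$ | $\varepsilon^{-2}\sum_lF_l^2F_{l+1}^2$ |
| $\sum_i(c_i^l)^\alpha\le B_l$ | $\varepsilon^{-\alpha}\sum_lB_{l-1}B_l$ |
| $\mathrm{Pen}\le D$ | $D/\varepsilon$ |

The first two rows recover parameter counting. For ReLU, the third improves the exponent in [4] from $4$ to $2$. The last row, and the fourth with $\alpha<2$, are width-free regimes in which localization gives faster rates.

A bound $R$ on (2) implies $\|M^l\|_F^2\le h+R^2$. The third row and Theorem 2 therefore give the original penalty the rate $\tilde O(n^{-1/2})$ for fixed $L$, $h$ and $R$. By Theorem 5(a), this exponent cannot be improved when $h\ge1$. The reason is that a layer of rank at most $h$ pays nothing for the keep rates of its inputs.

## 5 Conclusion

The local Rademacher complexity of deep ReLU networks obeys a spectral bound of the kind known for kernels. Keep rates help determine the effective widths, singular values decide what is counted and what is weighed, and the layers contribute additively. The bound gives the minimax rate for a corrected LocalDrop penalty, up to logarithms.

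The results are statistical and do not address the cost of minimizing the penalized loss. The logarithmic factors have not been optimized, and the lower bounds use biases. For DropBlock in convolutional layers we have treated only the mean mask.

## 6 Appendix

### 6.1 Proof of Theorem 1

We encode each network by a random bit string. A decoder that knows only the sample, $\delta$ and $D$ recovers an approximation of the function from this string. The string describes subspaces that contain the approximate hidden units.

Let $\mathbb H=\mathbb R^n$ with $\|v\|^2=\frac1n\sum_iv_i^2$. A layer evaluated on the sample is a column $u=(u_j)$ with entries in $\mathbb H$, and $\|u\|^2=\sum_j\|u_j\|^2$. Matrices act on the index $j$.

Put $\phi_\beta(t)=\phi(t+\beta)-\phi(\beta)$, $\beta^l=z^l(0)$ and $\Phi^l(u)_j=\phi_{\beta_j^l}(u_j)$. Then $\Phi^l$ is $1$-Lipschitz and $\Phi^l(0)=0$. The centred preactivations $u^l=z^l-\beta^l$ satisfy
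$$u^1=M^1x,\qquad u^{l+1}=M^{l+1}\Phi^l(u^l).$$

**Lemma 1.** *For each subspace $V\subset\mathbb H$ and $0<\eta<1$ there is a finite dictionary $\mathcal D(V)\subset\mathbb H$ with*
$$\log|\mathcal D(V)|\le C(1+\dim V)\log(2n/\eta)$$
*such that, for all $v\in V$ and $\beta\in\mathbb R$, each of $v$ and $\phi_\beta(v)$ is within $\eta\|v\|$ of a scalar multiple of an element of $\mathcal D(V)$.*

*Proof.* By homogeneity assume $\|v\|=1$. Its coordinates lie in $[-\sqrt n,\sqrt n]$. Clipping $\beta$ to this interval leaves $\phi_\beta(v)$ unchanged, and $\phi_{\sqrt n}(v)=v$. The map $(v,\beta)\mapsto\phi_\beta(v)$ is $1$-Lipschitz in each argument. Apply it to $\eta/2$-nets of the unit sphere of $V$ and of the interval. ∎

For a matrix $A$ and $\lambda>0$, define a random matrix $A[\lambda]$. Independently keep column $j$ with probability $q_j=\min\{1,\lambda\|Ae_j\|_2^2\}$ and divide it by $q_j$. Set the other columns to zero. For fixed $u$,
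$$\mathbb EA[\lambda]u=Au,\qquad\mathbb E\|A[\lambda]u-Au\|^2=\sum_{j:\,q_j>0}(q_j^{-1}-1)\|Ae_j\|_2^2\|u_j\|^2\le\frac{\|u\|^2}\lambda.\tag{7}$$
All samplings below are independent, and their probabilities depend only on the network being encoded.

**The encoder.** Fix a network with $\mathcal E(\delta)\le D$, so that $L\le D$. Let $J$ be the least integer with $2^{-J}\le\sqrt\delta/4$. Then $J\ge2$ and $4^J\le64/\delta$. Set
$$\kappa=600J,\qquad\eta=\frac{2^{-J}}{10D},\qquad I=\lceil\log_4L\rceil.$$

After layer $l<L$, the encoder holds approximations $a^{l,0},\dots,a^{l,J}$ of the centred activations. Every entry of $a^{l,p}$ is a multiple of an element of a dictionary $\mathcal D^l_p$ known to the decoder. Initially $a^{0,p}=x$, and $\mathcal D_p^0$ consists of the $d$ input coordinates.

At layer $l$, write $a^p=a^{l-1,p}$, $M=M^l$ and $G=M^\top M$. Let $h\le\operatorname{rank}W^l$ attain the minimum in (3). Let $\Pi$ project onto the leading left singular vectors $o_1,\dots,o_h$ of $W^l$, and put $H=\Pi M$ and $T=M-H$. The columns of $T$ have norms $t_j=t_j^l(h)$. The $j$-th columns of $H$, $T$ and $G$ all have norm at most $c_j^{l-1}\le1$.

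*Step 1: control variate.* Put $g_0=0$ and
$$g_{i+1}=Gg_i+G[4]\,(a^0-g_i)\qquad(0\le i<I).$$
Let $g=g_I$, $\Delta^0=a^0-g$, and $\Delta^\nu=a^\nu-a^{\nu-1}$ for $1\le\nu\le J$. Then $a^J=g+\sum_{\nu=0}^J\Delta^\nu$.

*Step 2: estimates at all precisions.* Define
$$Y(A,p)=Ag+\sum_{\nu=0}^JA[\kappa4^{p-\nu}]\,\Delta^\nu.$$
Compute $Y(H,J)$ once and $Y(T,p)$ for $0\le p\le J$, and put $y^{l,p}=Y(H,J)+Y(T,p)$.

*Step 3: transmission.* For each column $j$ kept in Step 1, transmit the dictionary element of $a_j^0$. For each column $j$ kept in a sampling applied to $\Delta^\nu$, transmit the elements of $a_j^\nu$ and, if $\nu\ge1$, of $a_j^{\nu-1}$. Neither the index $j$ nor any scalar multiplier is sent.

Let $V(A,p)$ be the span of the elements sent for Step 1 and for $Y(A,p)$. By induction on $i$, the entries of $g_i$ lie in the span of the elements sent for Step 1. Hence every entry of $Y(A,p)$ lies in $V(A,p)$.

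*Step 4: the low-rank part.* We have $Y(H,J)=\sum_{i\le h}o_iv_i$ with $v_i\in V(H,J)$. Round each $v_i$ by Lemma 1 and transmit the $h$ dictionary elements. Let $V_p^l$ be the span of these elements and $V(T,p)$.

The rounding turns $y^{l,p}$ into a column $\tilde y^{l,p}$ with entries in $V_p^l$. Since $H$ and $T$ have orthogonal ranges,
$$\|\tilde y^{l,p}-y^{l,p}\|\le\eta\|Y(H,J)\|\le\eta\|y^{l,p}\|.$$

*Step 5: activation.* If $l<L$, set $\mathcal D_p^l=\mathcal D(V_p^l)$, and obtain $a^{l,p}$ by rounding each entry of $\Phi^l(\tilde y^{l,p})$ with Lemma 1. Nothing is transmitted in this step, and
$$\|a^{l,p}-\Phi^l(y^{l,p})\|\le3\eta\|y^{l,p}\|.\tag{8}$$

If $l=L$, project $f$ orthogonally onto $(V_J^L+\mathbb R\mathbf 1)^k$. The projection has norm at most $\|f\|\le2$. Transmit the nearest point $\hat f$ of a fixed $\eta$-net of the ball of radius $2$ in that space. Then
$$\|\hat f-f\|\le\|\tilde y^{L,J}-u^L\|+\eta.\tag{9}$$

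**The error.** Write $\|u\|_{\mathbb E}^2=\mathbb E\|u\|^2$. For layer $l$ define
$$\mu_l=M^la^{l-1,J},\qquad e_l=\|a^{l-1,J}\|_{\mathbb E}^2-\|\mu_l\|_{\mathbb E}^2\ge0,\qquad w_l=\frac2\kappa\sum_{\nu=0}^J4^\nu\|\Delta^\nu\|_{\mathbb E}^2,$$
and put $w_0=0$. Conditionally on everything before Step 2, $y^{l,p}$ has mean $\mu_l$. By (7),
$$\|y^{l,p}-\mu_l\|_{\mathbb E}^2\le4^{-p}w_l.\tag{10}$$

We claim that
$$w_1+\dots+w_l\le1\qquad(0\le l\le L).\tag{11}$$
Suppose this holds for $l-1$. Put $B_i=\|a^{i,J}\|_{\mathbb E}^2+e_1+\dots+e_i$, so that $B_0\le1$. By (8), (10) and conditional unbiasedness,
$$B_i\le(1+3\eta)^2(B_{i-1}+w_i).$$
Since $(1+3\eta)^{2L}\le2$, we obtain $B_i\le4$ for $i\le l-1$. It follows that
$$e_1+\dots+e_l\le B_{l-1}\le4.$$
It also follows, for $1\le i\le l-1$, that $\|y^{i,p}\|_{\mathbb E}^2\le5$ and $\|a^{i,p}\|_{\mathbb E}^2\le10$, and that the rounding error (8) has $\|\cdot\|_{\mathbb E}$-norm at most $7\eta$.

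Now consider any layer $i\le l$, with inputs $a^\nu=a^{i-1,\nu}$, and put $\omega=\sqrt{w_{i-1}}+L^{-1/2}$. If $i\ge2$, then (10) and $7\eta2^J\le L^{-1/2}$ give
$$\|a^\nu-\Phi^{i-1}(\mu_{i-1})\|_{\mathbb E}\le2^{-\nu}\sqrt{w_{i-1}}+7\eta\le2^{-\nu}\omega.$$
Therefore
$$\|\Delta^\nu\|_{\mathbb E}\le3\cdot2^{-\nu}\omega\quad(\nu\ge1),\qquad\|a^0-a^J\|_{\mathbb E}\le2\omega.$$
For $i=1$ these bounds hold because their left-hand sides vanish.

It remains to bound $\Delta^0$. Each new iterate in Step 1 has conditional mean $Ga^0$, so (7) gives
$$\|a^0-g_{j+1}\|_{\mathbb E}^2\le\|a^0-Ga^0\|_{\mathbb E}^2+\tfrac14\|a^0-g_j\|_{\mathbb E}^2.$$
The eigenvalues of $G$ lie in $[0,1]$, so $\|a-Ga\|^2\le\|a\|^2-\|Ma\|^2$ for every $a$. Hence $\|a^0-Ga^0\|_{\mathbb E}\le\sqrt{e_i}+2\omega$, and
$$\|\Delta^0\|_{\mathbb E}^2\le\tfrac43(\sqrt{e_i}+2\omega)^2+10\cdot4^{-I}\le3e_i+11\omega^2+10/L.$$
Using $\omega^2\le2w_{i-1}+2/L$, we conclude that
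$$w_i\le\frac2\kappa\Big[(9J+11)\omega^2+3e_i+\frac{10}L\Big]\le\frac16\Big(w_{i-1}+e_i+\frac1L\Big).$$
The sum over $i\le l$ is at most $(1+4+1)/6=1$. This proves (11).

Let $\varepsilon_l=\|y^{l,J}-u^l\|_{\mathbb E}$. Then $\varepsilon_1^2\le4^{-J}w_1$. Conditional unbiasedness and the Lipschitz property of the true layers give
$$\varepsilon_l^2\le(\varepsilon_{l-1}+7\eta)^2+4^{-J}w_l.$$
By induction and the triangle inequality in $\mathbb R^2$,
$$\varepsilon_l\le2^{-J}(w_1+\dots+w_l)^{1/2}+7\eta(l-1).$$
Combining this with (9), (11) and $\|y^{L,J}\|_{\mathbb E}^2\le5$ yields
$$\|\hat f-f\|_{\mathbb E}\le2^{-J}+7\eta L\le\sqrt\delta/2.\tag{12}$$

**The length.** For layer $l$, put $\tau_p=\sum_j\min\{1,4^pt_j^2\}$. We have
$$\|M\|_F^2=\|H\|_F^2+\|T\|_F^2\le h+\tau_0,\qquad\|M\|_F^2\le m^{l-1}(\delta).$$
The expected number of columns kept is at most $4I\|M\|_F^2$ in Step 1. It is at most $(J+1)\kappa\tau_p$ for $Y(T,p)$, and at most $64(J+1)\kappa\,m^{l-1}(\delta)$ for $Y(H,J)$. Thus
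$$\mathbb E\dim V(H,J)\lesssim m^{l-1}(\delta),\qquad\mathbb E\dim V_p^l\lesssim h+\tau_p.\tag{13}$$
By Lemma 1, Step 4 costs $\lesssim h\,m^{l-1}(\delta)$ bits in expectation.

For $1\le l<L$, the elements of $\mathcal D_p^l$ are transmitted while layer $l+1$ is processed. They arise from samplings applied to $\Delta^p$ or $\Delta^{p+1}$, and from Step 1 when $p=0$. There are at most $2(J+2)+I$ such samplings. Each is independent of $V_p^l$ and keeps column $i$ with probability at most $\min\{1,\kappa4^{J-p}(c_i^l)^2\}$. The expected number of bits is therefore
$$\lesssim\sum_{p=0}^J(h+1+\tau_p)\sum_i\min\Big\{1,\frac{(c_i^l)^2}{4^p\delta}\Big\}\lesssim(h+1)m^l(\delta)+\sum_{i,j}\min\Big\{1,\frac{(c_i^lt_j)^2}\delta\Big\}.$$
The last step uses $\min\{1,\alpha\}\min\{1,\beta\}\le\min\{1,\alpha\beta\}$, which cancels the factors $4^p$.

The input elements cost $\lesssim m^0(\delta)$ bits in expectation. The final net point costs $\lesssim k(h+1+\tau_J)$ bits, which is $\lesssim$ the last summand of (3) because $c_i^L=1$. Sending $L$ and marking the ends of the lists adds $\lesssim1$ bits per layer and one bit per element. The expected total length is thus $\lesssim\mathcal E(\delta)\le D$.

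By Markov's inequality and (12), some outcome has error at most $\sqrt\delta$ and length at most four times its mean. Counting the strings of at most this length proves the entropy bound.

**Chaining.** For $\varepsilon\le\sqrt\delta$ we have $\mathcal F(\delta,D)\subset\mathcal F(\varepsilon^2,D\delta/\varepsilon^2)$. Hence the loss class has entropy $\lesssim D\max\{1,\delta/\varepsilon^2\}$ at every scale $\varepsilon\ge\sqrt{\delta/n}$. Dudley's inequality, truncated at that scale, shows that any subset of the loss class in an empirical ball of radius $\sqrt\rho$ has Rademacher complexity
$$\lesssim\sqrt{(\rho+\delta)D/n}.\tag{14}$$
Taking $\rho=\delta$ completes the proof. ∎

### 6.2 Proofs of Corollaries 1 and 2 and Theorem 2

**Corollary 1.** Let
$$Z=\sup\frac{\big(\frac1n\sum_i\epsilon_if(x_i)\big)_+}{\sqrt{(\delta+P_nf^2)\,\mathcal E(\delta)}},$$
where the supremum is over all normalized networks with one output. Networks with $\mathcal E(\delta)>n$ contribute at most $n^{-1/2}$ by Cauchy–Schwarz. Split the others dyadically according to $\mathcal E(\delta)\in[1,n]$ and $\delta+P_nf^2\in[\delta,5]$. Applying (14) to each part, with the zero function added, and summing gives $\mathbb EZ\lesssim n^{-1/2}$.

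Every $f_r$ is computed by a normalized network. Cauchy–Schwarz over $r$ therefore gives
$$\frac1n\sum_i\epsilon_i\,\mathbb E_rf_r(x_i)\le Z\sqrt{2\delta D}$$
throughout $\bar{\mathcal F}$. The contraction inequality passes the bound to the loss class.

For (4), use $m^l(\delta)\le1+\|r^l\|_1$ for the masked network, bound each minimum in the double sum of (3) by its second argument, and take expectations. ∎

**Theorem 2.** We use the following case of [2, Theorem 3.3]. Suppose that the functions in $\mathcal G$ take values in $[-1,1]$ and satisfy $Pg^2\le2Pg$. Let $\psi$ be nonnegative and nondecreasing, with $\psi(\rho)/\sqrt\rho$ nonincreasing and fixed point $\rho^*$. Suppose that $\psi(\rho)$ is at least twice the expected Rademacher complexity of $\{g\in\mathcal G:Pg^2\le\rho\}$. Then, with probability at least $1-e^{-u}$, all $g\in\mathcal G$ satisfy $Pg\le2P_ng+C(\rho^*+u/n)$.

Take $\mathcal G=\{\ell_f/15:f\in\mathcal F(\delta,D)\}\cup\{0\}$, with $\delta\ge1/(2n)$ and $D\le2n$. Since $|f|\le2$, we have $|\ell_f|\le5|f-f^*|\le15$ and $|\ell_f-\ell_{f'}|\le6|f-f'|$. Also $P\ell_f=\|f-f^*\|_P^2$. The conditions on $\mathcal G$ follow.

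Let $Q$ be the expected Rademacher complexity of $\{g\in\mathcal G:Pg^2\le\rho\}$. On this set, symmetrization and contraction give $\mathbb E\sup P_ng^2\le\rho+4Q$. By (14) and Jensen's inequality,
$$Q^2\le a(\rho+4Q+\delta),\qquad a=C\log^C(2+nd)\,D/n.$$
Hence we may take $\psi(\rho)=2\sqrt{a(\rho+\delta)}+8a$, whose fixed point is at most $C(a+\delta)$.

Take a union bound over dyadic $\delta$ and $D$. By monotonicity of $\mathcal E$, this covers all $\delta\ge1/n$ with $\mathcal E(\delta)\le n$. A smaller $\delta$ can be replaced by $1/n$, and the case $\mathcal E(\delta)>n$ is trivial because $\ell_f$ is bounded. This proves (5). For the last assertion, compare $\hat f$ with a fixed network and integrate over $u$. ∎

**Corollary 2.** Put $\omega_l=1+\Omega_l$ and $\omega_{L+1}=2$, and take $h=\lfloor\omega_l^{2/3}\rfloor$ in layer $l$. We have
$$\|W_{>h}\|_F^2\le\sigma_{h+1}(W)\|W\|_*\le\|W\|_*^2/(h+1).$$
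By Cauchy–Schwarz,
$$\sum_jc_j^{l-1}\le\Omega_l,\qquad\sum_jt_j^l(h)\le\frac{\Omega_l}{\sqrt{h+1}}\le\omega_l^{2/3}.$$
Using $\min\{1,t^2/\delta\}\le t/\sqrt\delta$, the $l$-th summand of (3) is at most $\delta^{-1/2}\omega_l^{2/3}(2\omega_l+3\omega_{l+1})$. Young's inequality gives $\sum_l\omega_l^{2/3}\omega_{l+1}\le\mathrm{Pen}+2\le3\,\mathrm{Pen}$, which proves the first claim.

After the minima are bounded in this way, the expression is affine in each layer's keep rates. The same calculation therefore bounds $\mathbb E_r\mathcal E_r$. Theorem 1 now gives (6), and (5) with $\delta=(D/n)^{2/3}$ gives the risk bound. ∎

### 6.3 Proof of Theorem 3

Let $\mathbb H$ consist of the maps from the sample to $\mathbb R^{N\times N}$, with $\|v\|^2=P_n\|v\|_F^2$. The centres $z^l(0)$ are constant on each channel, and $\Pi$ acts on the channel index only. The proof of Theorem 1 applies with four changes.

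1. In Lemma 1, the Lipschitz constant in $\beta$ becomes $N\le\sqrt d$. This affects only the logarithm.
2. The variance bound in (7) remains true, because the contribution of channel $j$ has norm at most $\|u_j\|$ times the operator norm of the restriction to that channel.
3. The spaces $V(A,p)$ must contain all shifts of the transmitted elements by at most $(2I+1)\varrho$ in each direction. This multiplies the dimension bounds by at most $(2I+1)^2s_0$.
4. The quantity $\|M\|_F^2$ becomes $\sum_j(c_j^{l-1})^2$, which is at most $s_0h+\tau_0$. Indeed, the squared operator norm of a single-input convolution is at most $s_0$ times the squared Frobenius norm of its kernel. The kernel of $H$ has squared Frobenius norm at most $h$, since each of the $h$ kernels $o_i^\top M$ has Frobenius norm at most $\|M\|_{\rm op}\le1$.

The error analysis is unchanged, and the expected length grows by a factor $\lesssim s_0^2$. ∎

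### 6.4 Proof of Theorem 4

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_N$ be orthonormal for the uniform distribution on a finite subset $\mathcal X$ of the unit ball. Suppose that, on $\mathcal X$, a class contains*
$$f_\alpha=f_0+\frac{\varepsilon_0}{\sqrt N}\sum_j\alpha_j\varphi_j\qquad\text{for all }\alpha\in[-1,1]^N,$$
*and that $|f_\alpha|\le1/2$. Then its minimax risk is at least $c\min\{\varepsilon_0^2,N/n\}$. If $|\mathcal X|\le n$, then on some sample its local complexity at $2\varepsilon_0^2$, for the loss $\ell(f,y)=f$, is at least $\frac12\varepsilon_0\sqrt{N/n}$.*

*Proof.* Put $\varepsilon^2=\min\{\varepsilon_0^2,N/(11n)\}$ and restrict to $\alpha_j=\pm\varepsilon/\varepsilon_0$. Take $X$ uniform on $\mathcal X$ and $Y\in\{\pm1\}$ with conditional mean $f_\alpha(X)$. Changing one sign gives a Kullback–Leibler divergence of at most $n\cdot\frac43\cdot4\varepsilon^2/N\le\frac12$ between the sample laws. By Assouad's lemma [23, Theorem 2.12], every estimator gets at least $N/4$ signs wrong in expectation for some $\alpha$. Each wrong sign contributes at least $\varepsilon^2/N$ to the squared error.

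For the second claim, repeat the points of $\mathcal X$ as evenly as possible. Then $P_n$ is within a factor $2$ of the uniform distribution, so $P_n(f_\alpha-f_0)^2\le2\varepsilon_0^2$. Khintchine's inequality gives $\mathbb E|\frac1n\sum_i\epsilon_i\varphi_j(x_i)|\ge1/(2\sqrt n)$. Choose each $\alpha_j$ to match the sign of this sum. ∎

Both constructions use the triangle wave
$$\Psi(t)=\sum_{\nu=0}^q\kappa_\nu\,\phi(t-\nu+\tfrac12),\qquad\kappa_0=1,\quad\kappa_\nu=2(-1)^\nu\ \ (\nu\ge1).$$
It vanishes for $t\le-1/2$, and
$$\Psi(j+\alpha/2)=\tfrac12+\tfrac12(-1)^j\alpha\qquad(j\in\{0,\dots,q\},\ |\alpha|\le1).\tag{15}$$

**Blocks.** Call $z\mapsto U_2\phi(U_1z+\beta_1)+\beta_2$ a *block* if $\|U_1\|_{\rm op},\|U_2\|_{\rm op}\le1$. A composition of blocks is a network whose matrices have operator norm at most one.

If $\|A\|_{\rm op}\le1$, then on any bounded set the map
$$z\mapsto z-A^\top\phi(Az-\tau)\tag{16}$$
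agrees with a block. To see this, let $U_1$ stack $-A$ on $(\mathrm{Id}-A^\top A)^{1/2}$ and let $U_2=U_1^\top$. Give the first group of units the bias $\tau$, and give the second group biases large enough to keep them active. The identity $\phi(-t)=\phi(t)-t$ gives (16) up to a constant, which $\beta_2$ removes. Layers of this type appear in [22].

**The network.** Let $q=\lceil\log_2n\rceil$ and $K=\lfloor D/(C_0q^{5/2})\rfloor\ge1$, where $C_0$ is a large absolute constant. Let $s$ be the power of two in $(\delta^{-1/2},2\delta^{-1/2}]$. Then $s\ge2$ and $Ks\le n$.

Choose distinct addresses $p_1,\dots,p_K\in\{\pm1\}^q$. Let $\Xi\subset\{0,1\}^q$ consist of the $s$ vectors supported on the first $\log_2s$ coordinates. The state is $(u,v,w,o)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^q\times\mathbb R$. The point $(g,\xi)\in\{1,\dots,K\}\times\Xi$ has input $(4p_g,\xi)$ and initial state $(4p_g,\xi,0,0)$.

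Put $\lambda=1/(2q)$. For $g=1,\dots,K$ in turn, apply three blocks.

1. Apply (16) with the $q$ rows $\lambda(p_g,e_j,-e_j,0)$ and thresholds $\lambda(4q-2)$.
2. Keep $u,v,o$ and replace $w$ by $F_g(w)e_1$, where
$$F_g(w)=\gamma\sum_{a\in\Xi\setminus\{0\}}\Psi\big(\langle a,\lambda^{-2}w-2\cdot\mathbf 1\rangle+\alpha_{g,a}/2\big),\qquad|\alpha_{g,a}|\le1.$$
3. Apply (16) with the single row $\lambda(p_g,0,e_1,-1)$ and threshold $\lambda(4q-2)$. Then set $w=0$, a projection that is absorbed into $U_2$.

The output is the final value of $o$.

The matrices $A$ in blocks 1 and 3 have Frobenius norm at most one. Block 2 uses $2q+1$ units to pass $u,v,o$, and one unit for each pair $(a,\nu)$. That unit has incoming weights $\gamma_1a$ on $w$ and effective outgoing weight $\gamma_2\kappa_\nu$, where
$$\gamma_1=\frac1{(q+1)\sqrt s},\qquad\gamma_2=\frac1{2s\sqrt{q+1}},\qquad\gamma=\gamma_1\gamma_2\lambda^2.$$
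The incoming weights of these units have total Frobenius norm at most one.

Give these units keep rate $s^{-1/2}$, and all other units that are used keep rate one. The outgoing weights in $W$ are then $\sqrt s\,\gamma_2\kappa_\nu$, and they form a vector of norm at most one. So every $W^l$ has operator norm at most one. Its rank is at most $3q+1$, because it factors through the state space, and $\|\theta^l\|_2^2\le4q+1$. There are $3K+1$ layers, so $\mathrm{Pen}\le C_0Kq^{5/2}\le D$.

**Its values.** We check by induction that between rounds every point with address $p_{g'}$ has
$$u=\rho\,p_{g'}\text{ for some }\rho\in[0,4],\qquad v_j\le1,\qquad w=0,\qquad o\ge0.$$
If $g'\ne g$, then $\langle p_g,u\rangle\le4q-8$, so blocks 1 and 3 of round $g$ are inactive. Since $F_g(0)=0$, the round leaves the point unchanged.

If $g'=g$, the point is still in its initial state. Block 1 produces $w=\lambda^2(2\cdot\mathbf 1+\xi)$, $v=\xi-w$ and $u=(4-\zeta)p_g$, where
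$$\zeta=\lambda^2\sum_j(2+\xi_j)\le\frac3{4q}.$$
By (15), block 2 produces
$$F=\frac\gamma2\sum_{a\ne0}\big(1+\alpha_{g,a}(-1)^{\langle a,\xi\rangle}\big)\in[0,1].$$
Block 3 produces $o=\lambda^2(2-q\zeta+F)$ and $u=(4-\zeta-o)p_g$. The invariant is restored, and later rounds do not change $o$.

Finally, multiply the inputs and all biases by $1/(10\sqrt q)$, which multiplies the output by the same factor. The inputs now have norm at most $1/2$, and the outputs on them lie in $[0,1/2]$. The network is $1$-Lipschitz, so $|f(0)|\le1$ and it is normalized.

On the $Ks$ input points, the $N=K(s-1)$ functions
$$\varphi_{g,a}(g',\xi)=\sqrt K\,\mathbb 1[g'=g]\,(-1)^{\langle a,\xi\rangle}$$
are orthonormal. The networks have the form required by Lemma 2, with
$$\varepsilon_0=\frac{\lambda^2\gamma\sqrt{s-1}}{20\sqrt q},\qquad cq^{-6}\sqrt\delta\le\varepsilon_0\le\sqrt{\delta/2},\qquad N\ge\frac{cD}{q^{5/2}\sqrt\delta}.$$
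Lemma 2 gives the complexity bound. With $\delta=(D/n)^{2/3}$, it also gives the minimax bound. ∎

### 6.5 Proof of Theorem 5

Let $s=2^q$ with $q\ge1$, and let $1\le m\le s$. Use the $sm$ inputs $x_{\xi,i}=\frac14(\xi/\sqrt q,e_i)$, where $\xi\in\{0,1\}^q$ and $i\le m$.

Fix an absolute constant $C_1\ge1$ such that at least half of all $s\times m$ sign matrices have operator norm at most $C_1\sqrt s$ [24, Theorem 4.4.5]. For $\alpha\in[-1,1]^{s\times m}$ with $\|\alpha\|_{\rm op}\le C_1\sqrt s$, set
$$f_\alpha(x_{\xi,i})=\gamma\sum_{a\in\{0,1\}^q}\Big[\Psi\big(\langle a,\xi\rangle+\alpha_{a,i}/2\big)-\tfrac12\Big]=\frac\gamma2\sum_a\alpha_{a,i}(-1)^{\langle a,\xi\rangle}.$$

This is a two-layer network with all keep rates equal to one. Unit $(a,\nu)$ has incoming weights $\gamma_1(4\sqrt q\,a,2\alpha_{a,\cdot})$ and outgoing weight $\gamma_2\kappa_\nu$, and $\gamma=\gamma_1\gamma_2$. The first matrix has operator norm at most $\gamma_1\sqrt{(q+1)s}\,(4q+2C_1)$. Both operator norms are therefore at most one if
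$$\gamma_1=cq^{-3/2}s^{-1/2},\qquad\gamma_2=\frac1{2\sqrt{(q+1)s}}.$$
Since $|f_\alpha(x_{\xi,i})|\le1/2$ and $\|x_{\xi,i}\|_2\le1/2$, the network is normalized. In the notation of Lemma 2,
$$N=sm,\qquad\varepsilon_0=\gamma\sqrt s/2\ge cq^{-2}s^{-1/2},\qquad\Omega_1\le(q+m)^{3/2},\qquad\Omega_2\le\sqrt{(q+1)s}.$$

(a) Take $m=1$ and $\sqrt n\le s<2\sqrt n$. Every $\alpha\in[-1,1]^s$ is then admissible. Divide the first matrix and all biases by $(q+1)^{3/2}$. Now $\Omega_1\le1$, and both nuclear norms are at most one. The output matrix has rank one, so it contributes nothing to (2) when $h\ge1$. Lemma 2 gives minimax risk at least $c\min\{q^{-7}/s,\ s/n\}$, which proves the claim.

(b) Take $m$ a power of two and $s=m^3$, and let the sample consist of the $m^4$ inputs. If two sign matrices give functions in the same ball of radius $\varepsilon_0/2$, they differ in at most $N/4$ entries. By Hoeffding's inequality, such a ball accounts for at most a fraction $e^{-N/8}$ of all sign matrices. Hence the entropy at scale $\varepsilon_0/2$ is at least $m^4/8-\log2$.

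With a power $p$ in place of $5/3$, the bound (6) would make this entropy at most $m^{3p/2+3/2}$ times a power of $\log m$. Letting $m\to\infty$ forces $p\ge5/3$. ∎
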